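# PONTRYAGIN AND STRONG MINIMA IN OPTIMAL CONTROL: A CRITERION OF COINCIDENCE AND TWO JACOBI CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Ioffe's question on the relation between Pontryagin and bounded strong minima, at the level of quadratic growth. The systems are smooth in the state and nonlinear in the control, the control set is compact, and the reference control is continuous. Along a totally singular trajectory, under a constant rank and a uniqueness assumption, Pontryagin growth implies strong growth in all problems with control-independent running cost if and only if the system is tangent to a foliation to second order. For a normal extremal satisfying a Goh-type condition, with a transversally nondegenerate set of maximizers of the Hamiltonian, we characterize each kind of growth by a Jacobi condition. For Pontryagin growth the Jacobi equation is the classical linear one. For strong growth it is a Hamiltonian inclusion, obtained by averaging, whose Hamiltonian may be nonsmooth.

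## 1 Introduction

We consider the problem

$$\begin{array}{ll}\textit{minimize} & J=l(x(0),x(1))+\int_0^1 f^0(t,x,u)\,dt,\\ \textit{s.t.} & \dot x=f(t,x,u),\quad u\in U,\\ & \varphi_j(x(0),x(1))\le 0\ \ (j\le j_0),\qquad \varphi_j(x(0),x(1))=0\ \ (j>j_0),\end{array}\tag{1}$$

with compact $U$ and finitely many constraints. An admissible process $(x_*,u_*)$ is a *Pontryagin minimum* if it is optimal among those with $x$ close to $x_*$ in $W^{1,1}$. It is a *strong minimum* if the same holds for uniform closeness. As $U$ is compact, strong and bounded strong minima are the same.

Problem 1 of Ioffe [11] asks how the two notions are related. It is suggested there that they can differ only in abnormal situations. Consider, however, the problem

$$\textit{minimize}\int_0^b(y^2-\xi^2)\,dt,\qquad \dot y=u,\quad \dot\xi=y+u^2\xi,\quad |u|\le1,\tag{2}$$

with both ends fixed at the origin. Its data are polynomial and its linearization at zero is controllable. We shall see that zero is a Pontryagin minimum for $b<\pi$ and a strong minimum for $b<1+\pi/2$, but not a strong minimum for $b>1+\pi/2$. The number $\pi$ is the classical conjugate distance. The number $1+\pi/2$ is a conjugate distance for a different, nonlinear Jacobi system.

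Theorem 1 (§4) concerns trajectories whose velocity lies in the relative interior of the convexified velocity set. It identifies the systems for which quadratic growth of the two kinds always coincides. Theorem 2 (§5, proved in §6) concerns normal extremals satisfying a Goh-type condition, with a transversally nondegenerate set of maximizers of the Hamiltonian. It gives necessary and sufficient conditions for each kind of growth and compares the two conjugate points. Neither theorem requires convex velocity sets or affine dependence on the control. The standing assumptions are in §2, earlier work is reviewed in §3, and §7 describes what remains open.

## 2 Notation and assumptions

We write $(x|y)$ for the inner product, $|x|$ for the Euclidean norm, and $B$ for closed unit balls. The letters $c,C$ denote positive constants. For an arc we put

$$\|x\|^2=|x(0)|^2+|x(1)|^2+\int_0^1|x|^2dt .$$

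Let $\sigma$ be the sum of $(J-J(x_*,u_*))^+$ and the violations of the endpoint constraints. We speak of *Pontryagin growth* (*strong growth*) if

$$\sigma\ge c\|x-x_*\|^2$$

for all processes with $x$ in a $W^{1,1}$-neighborhood (uniform neighborhood) of $x_*$. Growth implies a strict minimum of the same type. Inactive constraints are discarded. Throughout we assume:

$(\mathbf A_1)$ $U$ is a compact metric space. The functions $f,f^0$ and all their $x$-derivatives are continuous. Moreover, $f$ and its $x$-derivatives have continuous $t$-derivatives, and $l,\varphi_j\in C^2$.

$(\mathbf A_2)$ $u_*$ is continuous, and $u_*(t)$ is the only solution of $f(t,x_*(t),u)=\dot x_*(t)$.

$(\mathbf A_3)$ A closed set $\Theta\subset U$ containing the values of $u_*$ is given. The velocity $\dot x_*(t)$ lies in the relative interior of $\operatorname{conv}f(t,x_*(t),\Theta)$, and the dimension $m$ of this set does not depend on $t$.

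By $(\mathbf A_2)$ and compactness, $W^{1,1}$-convergence of trajectories to $x_*$ is equivalent to uniform convergence together with convergence of the controls to $u_*$ in measure.

The vectors $f(t,x_*(t),\theta)-f(t,x_*(t),\theta')$ are $C^1$ in $t$. After an affine change of variables, $C^1$ in $t$, we may therefore assume that

$$x_*\equiv0,\qquad x=(y,\xi)\in\mathbb R^m\times\mathbb R^{n-m},\qquad f(t,0,\theta)=(v(t,\theta),0)\quad(\theta\in\Theta).$$

The differences $f(t,x,u)-f(t,x,u')$ and their $x$-derivatives remain $C^1$ in $t$. Write $f=(f^y,f^\xi)$. There is an $r>0$ such that $rB\subset\operatorname{conv}f^y(t,x,\Theta)$ for all $t$ and all small $x$.

A *relaxed control* is a measurable family $\nu_t$ of probability measures on $U$. We use the chattering lemma [8, Ch. 3]: a relaxed process can be approximated by ordinary ones with the same initial point, in the sense of uniform convergence of trajectories and convergence of any finite number of integral functionals. If the weights of the relaxed control and the right-hand side depend continuously on a parameter from a compact set, the approximation can be made uniform and continuous in that parameter.

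**Lemma 1.** *Let $\kappa(t)\in(0,1)$ be a step function, $\nu$ a relaxed control, and $y$ a Lipschitz function with*

$$\Big|\dot y-(1-\kappa)\int f^y(t,0,u)\,d\nu_t\Big|\le\kappa r/2 .$$

*Suppose that $|y|$, $|\xi_0|$ and $|\int f^\xi(t,0,u)d\nu_t|$ are bounded by a number $\delta$ which is small enough in terms of $\min\kappa$. Then there is a relaxed trajectory $(y,\xi)$ with $\xi(0)=\xi_0$ and $|\xi|\le C\delta$. Its control is $(1-\kappa)\nu_t+\kappa\nu'_t$, with $\nu'$ carried by $\Theta$.*

*Proof.* For small $\xi$, the equation for $\dot y$ can be solved for $\nu'$. The resulting values of $\dot\xi$ form a nonempty compact convex set of norm at most $C(|\xi|+\delta)$, measurable in $t$ and upper semicontinuous in $\xi$. Apply the existence theorem for such inclusions [6, §5], Gronwall's inequality and measurable selection. ∎

In particular, with $\nu_t=\delta_{u_*(t)}$ we can follow any small $y$ with $|\dot y|\le\kappa r/2$. We can also move $y$ by $O(\varepsilon)$ in time $O(\varepsilon)$.

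A *loop at $t_0$* is a periodic pair $(\eta(\tau),\nu_\tau)$, with $\eta$ Lipschitz and $\nu_\tau$ a measurable family of probability measures on $\Theta$, such that

$$\eta'(\tau)=\int v(t_0,\theta)\,d\nu_\tau .$$

We denote by $\langle\Phi\rangle$ the mean over a period of $\int\Phi(\theta,\eta(\tau))d\nu_\tau$. Take an interval containing $t_0$ on which $|v(t,\theta)-v(t_0,\theta)|\le\kappa r/4$. For small $\varepsilon$, Lemma 1 allows us to *run the loop* there, that is, to follow $y(t)=\varepsilon\eta((1-\kappa)t/\varepsilon)$ using $\nu_{(1-\kappa)t/\varepsilon}$ with weight $1-\kappa$.

## 3 The two types of minima: a brief overview

Milyutin and Osmolovskii [14] showed that the two minima coincide under the strict maximum principle. Vinter and Woodford [18] gave an example with Lipschitz data in which they differ. Vinter [17] showed that the Hamiltonian inclusion can fail at a $W^{1,1}$-minimum. Our concern is to determine when, and by how much, the minima differ in smooth problems.

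The second order theory of singular extremals goes back to Goh [9]. For systems affine in the control, Dmitruk [7] found closely matching necessary and sufficient conditions for a Pontryagin minimum. They include a Legendre condition tested on closed cycles, of which condition (L) below is the nonlinear version. For affine systems, the Pontryagin half of Theorem 2 is in substance his. Extensions, mainly for weak minima, are in [2, 3].

Sufficient conditions for a strong minimum are known for a single input (see [15]). Chittaro and Stefani [5] treat several noninvolutive inputs. Their conditions remain sufficient for unbounded controls, so they cannot detect a threshold that depends on the control set. The second order necessary condition of [12] is proved, as its author points out, for a minimum close to the Pontryagin one.

Two further ideas are borrowed. Describing a slow motion by averages over fast ones, and by an effective Hamiltonian, is standard in singular perturbation theory [1, 4]. That small fast loops produce motion along Lie brackets is also classical [13].

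## 4 Coincidence of the minima: new developments

In this section $\Theta=U$, so that $x_*$ is *totally singular*. Put $\Delta f(t,x,u)=f(t,x,u)-f(t,x,u_*(t))$.

Call the system *flat along $x_*$* if there is a map $\Xi(t,x)\in\mathbb R^{n-m}$, polynomial in $x$ with $C^1$ coefficients, such that $\Xi(t,0)=0$, $\Xi_x(t,0)$ has rank $n-m$, and

$$\Xi_x(t,x)\,\Delta f(t,x,u)=O(|x|^3)\quad\text{uniformly in }t,u .$$

Thus, to second order, a change of control moves the state only along the level sets of $\Xi$.

**Theorem 1.** *Assume $(\mathbf A_1)$–$(\mathbf A_3)$ with $\Theta=U$. Consider all problems (1) with the given $f,U,x_*$ in which $f^0$ does not depend on $u$.*

(a) *If the system is flat along $x_*$, then in each such problem, normal or abnormal, Pontryagin growth implies strong growth.*

(b) *Otherwise there is such a problem, without endpoint constraints, in which Pontryagin growth holds and $x_*$ is not a strong minimum.*

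A running cost that depends on $u$ can be treated as an additional state variable, provided the extended system satisfies the assumptions.

*Proof.* (a) In this part we use $(y,\Xi)$ as coordinates and write $\xi$ for $\Xi$. Every relaxed trajectory then satisfies

$$\dot\xi=g(t,x)+O(|x|^3),\qquad g(t,0)=0,$$

with $g$ independent of the control. Associate with a trajectory the element $e=(\xi(0),y(0),y(1),y(\cdot))$ of $\mathbb R^{n-m}\times\mathbb R^{2m}\times L^2$. By Gronwall's inequality $\max|\xi|\le C\|e\|$, so $\|e\|$ and $\|x\|$ are equivalent.

Let $\Phi(x)$ be the vector consisting of $J-J(x_*)$ and the $\varphi_j$. Then $\sigma$ is equivalent to $\operatorname{dist}(\Phi,K)$ for a polyhedral convex cone $K$. Since $\int|x|^3\le\max|x|\cdot\|x\|^2$, Taylor expansion gives

$$\Phi(x)=\mathcal Le+\mathcal Q(e)+o(\|e\|^2)\quad\text{as }\max|x|\to0,$$

where $\mathcal L$ is bounded linear and $\mathcal Q$ is bounded quadratic. Let $Z$ be the range of $\mathcal L$. Elements generated by smooth functions $y$ are dense, so $\mathcal L$ has a linear right inverse $R$ on $Z$ with values among them.

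Suppose that strong growth fails. Then there are nonzero trajectories $x_i\to0$ uniformly with $\sigma=o(\varepsilon_i^2)$, where $\varepsilon_i=\|e_i\|$. Hence $\operatorname{dist}(\mathcal Le_i,K)=O(\varepsilon_i^2)$. By Hoffman's error bound for linear inequalities [10],

$$\mathcal Le_i=z_i+z_i',\qquad z_i\in K\cap Z,\quad z_i'\in Z,\quad |z_i'|=O(\varepsilon_i^2).$$

Fix a small $s>0$ and put $\tilde e_i=se_i-(s-s^2)Rz_i'$. For large $i$ the derivative of its $y$-component is at most $Cs$. By Lemma 1, $\tilde e_i$ comes from a relaxed trajectory $\tilde x_i$ whose control gives $u_*$ weight at least $1-Cs$. If $s$ is small enough, the chattering approximations of $\tilde x_i$ lie in the neighborhood where Pontryagin growth holds. So the growth inequality holds for $\tilde x_i$. But

$$\Phi(\tilde x_i)=(s-s^2)z_i+s^2\Phi(x_i)+o(\varepsilon_i^2)$$

lies within $o(\varepsilon_i^2)$ of $K$, while $\|\tilde x_i\|\ge cs\varepsilon_i$. This is a contradiction.

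(b) Call a function $R(x,u)$, polynomial in $x$, *exact at $t$* if $R=(v(t,u)|\nabla_y\Psi(x))$ for some polynomial $\Psi$.

*Step 1.* We try to construct $\Xi$, starting from $\Xi=\xi$. Suppose that $\Xi_x\Delta f=R_j+O(|x|^{j+1})$, where $R_j$ is homogeneous of degree $j\in\{1,2\}$.

If all components of $R_j$ are exact at all $t$, then $R_j=\sum v_iR_{j,i}(t,x)$. The coefficients are $C^1$ in $t$, because locally they are determined by differences between $m+1$ fixed controls. Subtracting $\int_0^1\sum y_iR_{j,i}(t,sy,\xi)ds$ from $\Xi$ then removes $R_j$.

Since the system is not flat, this procedure fails at some $t_0$ for some component $\Xi^\alpha$. If it fails for $j=2$, put $W=\Xi^\alpha$. If it fails for $j=1$, put $W=(\xi^\alpha)^2/2$. In both cases

$$W_x\Delta f=R(t,x,u)+O(|x|^3),$$

with $R$ quadratic in $x$ and not exact at $t_0$. Indeed, in the second case $R=\xi^\alpha R_1^\alpha$. A potential for $R$ vanishing at $y=0$ would be divisible by $\xi^\alpha$, and would give a potential for $R_1^\alpha$.

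*Step 2.* We claim that, after changing the sign of $W$ if necessary, there is a point $x_0=(\eta_0,\xi_0)$ with $\xi_0\neq0$ such that for every $N$ some loop at $t_0$ satisfies

$$\langle R(t_0,(\eta,\xi_0),u)+N|\eta-\eta_0|^2\rangle<0 .\tag{3}$$

Suppose first that $\int R(t_0,x_0,u)d\nu\ne0$ for some $x_0$ and some probability measure $\nu$ with $\int v\,d\nu=0$. We may take $\xi_0\ne0$ and use the constant loop $(\eta_0,\nu)$.

Otherwise, for each $x$, the convex hull of the points $(v,R)$, $u\in U$, meets the vertical axis only at zero. Its projection contains zero in its interior, so $R=\sum v_iR_i(x)$. As $R$ is not exact, some $\partial_{y_j}R_i-\partial_{y_i}R_j$ is nonzero at a point $x_0$ with $\xi_0\ne0$. Consider a circle of radius $\rho$ about $\eta_0$ in the $(i,j)$-plane, traversed at speed $r$ in the appropriate direction. It gives $\langle R\rangle\le-c\rho+O(\rho^2)$, and (3) holds for small $\rho$.

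*Step 3.* Choose a matrix $M$ with $M\xi_0=\eta_0$ and put

$$J=W(1,x(1))-W(0,x(0))-\int_0^1\big[W_t+W_xf(t,x,u_*(t))\big]dt+N\int_0^1|y-M\xi|^2dt+\delta\|x\|^2 .$$

On trajectories the first three terms add up to $\int W_x\Delta f\,dt$. We have $|W_x\Delta f|\le\varrho(t,u)|x|^2$, where $\varrho$ is continuous and vanishes at $u_*(t)$. Also $\max|\xi|\le C\|x\|$, since $|\dot\xi|\le C|x|$. Hence $|x(t)|^2\le C(|y-M\xi|^2+\|x\|^2)$. For a sufficiently large $N$, independent of $\delta$, it follows that

$$J\ge\Big(\delta-C\int_0^1\varrho\,dt\Big)\|x\|^2 .$$

So Pontryagin growth holds for every $\delta>0$.

Let $\zeta$ solve $\dot\zeta=f^\xi_x(t,0,u_*(t))(M\zeta,\zeta)$ with $\zeta(t_0)=\xi_0$. Start from $\xi(0)=\varepsilon\zeta(0)$. Run the loop (3) on an interval of length $s$ containing $t_0$, with $\kappa\to0$ as $s\to0$. Elsewhere follow $y=\varepsilon M\zeta$ with $\kappa=s^2$, apart from transitions of duration $O(\varepsilon)$. For small $\varepsilon$ we get $\xi/\varepsilon=\zeta+O(s)$, and periodic averaging gives

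$$\limsup_{\varepsilon\to0}\varepsilon^{-2}J\le-cs+o(s)+C\delta .$$

Choose $s$, and then $\delta$, so that the right side is negative. The chattering lemma shows that $x_*$ is not a strong minimum. ∎

Step 1 is a finite test for flatness. Suppose that $f=f_0+\sum_{i=1}^m u_if_i$ with independent fields $f_i$. Then $R_j$ is linear in $v$, and the two obstructions are the constant and linear parts of the brackets $[f_i,f_j]$ modulo $\operatorname{span}(f_1,\dots,f_m)$. Flatness then means that the brackets lie within $O(|x|^2)$ of this span. In particular, affine systems with one input are flat.

## 5 Jacobi conditions: new developments

Now let the problem be

$$\textit{minimize}\ \ l(x(1))+\int_0^1f^0dt,\qquad x(0)=0,\quad\psi(x(1))=0\in\mathbb R^d .\tag{4}$$

This includes a fixed and a free right end. We assume the following.

$(\mathbf A_4)$ $U$ is the disjoint union of $\Theta\times B$, where $B\subset\mathbb R^k$, and a compact set $U'$. We identify $\Theta$ with $\Theta\times\{0\}$ and write $u_*=(\theta_*,0)$. On $\Theta\times B$ the functions $f,f^0$ have continuous derivatives up to order three in $(x,w)$, where $w\in B$.

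$(\mathbf A_5)$ There is a function $W(t,x)$, a polynomial of degree at most two in $x$ with $C^1$ coefficients, such that $L=f^0-W_t-W_xf$ satisfies

$$L(t,0,\theta,0)=0,\qquad L_x(t,0,\theta,0)=0,\qquad L(t,0,u)\ge c\,\varpi(u)^2 .$$

Here $\varpi=|w|$ on $\Theta\times B$ and $\varpi=1$ on $U'$. Moreover, for some $\lambda$, the function $l+W(1,\cdot)+(\lambda|\psi)$ has zero gradient at $0$. We denote its quadratic Taylor term by $l_2$.

Thus $p(t)=W_x(t,0)$ is a normal costate, $\Theta$ is the set of maximizers of the Hamiltonian, and the maximum is nondegenerate in the transversal variable $w$. The condition $L_x=0$ at $\theta_*$ is the adjoint equation. At the other points of $\Theta$ it is the nonlinear form of Goh's condition.

The set $\Theta$ may be a point (a regular extremal), a finite set or a continuum. It may also be a face of a polytope whose other vertices $u_j$ are strictly suboptimal: use the parametrization $u=(1-|w|^2)\theta+\sum w_j^2u_j$.

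Let $a(t,\theta;\eta,\xi,\omega)$ be the linear Taylor term of $f^\xi$ in $(y,\xi,w)$ at zero. Let $q(t,\theta;\eta,\xi,\omega)$ be the quadratic Taylor term of $L$. The next assumption says that all relaxed controls on $\Theta$ generating $x_*$ are normal. It is vacuous for a free end.

$(\mathbf A_6)$ Let $T<1$, and let $\nu$ be a relaxed control on $\Theta$ with $\int v(t,\theta)d\nu_t=0$. Then $\psi'(0)(h,\xi(1))$ takes every value in $\mathbb R^d$ as $h\in\mathbb R^m$ and $\eta(\cdot),\omega(\cdot)\in L^2$ vary, where

$$\dot\xi=\int a(t,\theta;\eta,\xi,\omega)\,d\nu_t,\qquad\xi(T)=0 .\tag{5}$$

From now on the measures $\nu_\tau$ in a loop live on a bounded part of $\Theta\times\mathbb R^k$, with coordinates $(\theta,\omega)$. When a loop is run, we put $w=\varepsilon\omega$. There are two Legendre conditions:

(L) $\langle q(t,\theta;\eta,0,\omega)\rangle\ge c\langle|\eta|^2\rangle$ for all $t$ and all loops at $t$;

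(E) $l_2(h,0)>0$ whenever $h\ne0$ and $\psi'(0)(h,0)=0$.

Assume (L), put $G=(\mu|a)-q$, and define

$$\mathcal H^p(t,\xi,\mu)=\max_{\eta,\omega}G(t,\theta_*(t);\eta,\xi,\omega,\mu),\qquad \mathcal H^s(t,\xi,\mu)=\sup_{\text{loops at }t}\langle G\rangle .\tag{6}$$

The first function is the quadratic Hamiltonian of the classical Jacobi equation. The second is positively homogeneous of degree two, convex in $\mu$, and convex up to a quadratic term in $(\xi,\mu)$; see §6. Its proximal, limiting and Clarke subdifferentials therefore agree. Clearly $\mathcal H^p\le\mathcal H^s$.

Let $\mathcal H$ be either function. A point $T\in[0,1)$ is *conjugate* if the inclusion

$$(-\dot\mu,\dot\xi)\in\partial\mathcal H(t,\xi,\mu)\tag{7}$$

has a solution on $[T,1]$ with $\xi\not\equiv0$ such that, for some $h$ and $\lambda'$,

$$\xi(T)=0,\qquad\psi'(0)(h,\xi(1))=0,\qquad(0,-\mu(1))=\nabla l_2(h,\xi(1))+\psi'(0)^*\lambda' .\tag{8}$$

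Let $\Lambda(t,\xi,\cdot)$ be the Fenchel conjugate of $\mathcal H(t,\xi,\cdot)$. The *accessory functional* is

$$I(h,\xi)=l_2(h,\xi(1))+\int_0^1\Lambda(t,\xi,\dot\xi)\,dt .$$

Denote by $\mathcal P_T$ the set of pairs $(h,\xi)\in\mathbb R^m\times W^{1,2}$ with $\xi=0$ on $[0,T]$ and $\psi'(0)(h,\xi(1))=0$.

**Theorem 2.** *Assume $(\mathbf A_1)$–$(\mathbf A_6)$ in problem (4). In* (a) *and* (b)*, use $\mathcal H^p$ for Pontryagin minima and growth, and $\mathcal H^s$ for strong minima and growth.*

(a) *Growth holds if and only if* (L) *and* (E) *hold and there is no conjugate point in $[0,1)$.*

(b) *Assume* (L)*. If $x_*$ is a minimum, then $I\ge0$ on $\mathcal P_0$. If $T\in(0,1)$ is conjugate and system (5) with $\nu_t=\delta_{\theta_*(t)}$ is controllable on $[0,T]$, then $x_*$ is not a minimum.*

(c) *Assume* (L) *and* (E)*, and suppose that $\mathcal H^p$ has a conjugate point. Then both Hamiltonians have largest conjugate points, and $T^s\ge T^p$. The inequality is strict unless $\mathcal H^s=\mathcal H^p$ along some solution of the linear problem (7), (8) on $[T^p,1]$ with $\xi\not\equiv0$.*

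**Example 1.** In (2) we have $k=0$, $W=0$ and $G=\mu(\eta+\theta^2\xi)-\eta^2+\xi^2$. All assumptions hold, as do (L) and (E). Maximizing $G$ pointwise gives an upper bound for $\mathcal H^s$. It is attained by a constant loop with $\nu=\delta_0$ or $\nu=(\delta_1+\delta_{-1})/2$. So

$$\mathcal H^p=\mu^2/4+\xi^2,\qquad\mathcal H^s=\mu^2/4+\xi^2+(\mu\xi)^+ .$$

Put $\xi=\rho\sin\phi$ and $\mu=2\rho\cos\phi$. By Euler's identity, (7) gives $\dot\phi=\mathcal H/\rho^2$. The distance between consecutive zeros of $\xi$ is therefore $\pi$ for $\mathcal H^p$. For $\mathcal H^s$ it is

$$\int_0^{\pi/2}\frac{d\phi}{1+\sin2\phi}+\frac\pi2=1+\frac\pi2 .$$

This proves the assertions of §1.

**Example 2.** The minima also differ with convex velocity sets and a free end. Minimize $|y(b)|^2+\int_0^b(|y|^2-\xi^2)dt$ subject to

$$\dot y=u\in B\subset\mathbb R^2,\qquad \dot\xi=y_1u_2-y_2u_1,\qquad x(0)=0 .$$

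Here $\mathcal H^p=\xi^2$. Also $G\le|\mu||\eta|-|\eta|^2+\xi^2$, and a circle of radius $|\mu|/2$ attains the maximum of this bound. So $\mathcal H^s=\mu^2/4+\xi^2$ and $\Lambda=\dot\xi^2-\xi^2$. Pontryagin growth holds for every $b$. Strong growth holds exactly for $b<\pi/2$, and zero is not a strong minimum for $b>\pi/2$.

## 6 Proof of Theorem 2

Let $\mathcal J=l_2(x(1))+\int L\,dt$. By $(\mathbf A_5)$,

$$J-J(x_*,u_*)=\mathcal J+o(|x(1)|^2)+O(|x(0)|+|\psi(x(1))|).\tag{9}$$

### Averaging

Suppose that a periodic pair satisfies the loop equation at $t_0$ up to an error of at most $\kappa r$, with $\kappa<1$. Slow it down by the factor $1-\kappa$, and give weight $\kappa$ to a measure on $\Theta\times\{0\}$ that absorbs the error. The result is a loop at $t_0$. The mean of a function of quadratic growth changes by at most

$$C\kappa\,(1+\langle|\eta|^2+|\omega|^2\rangle).\tag{10}$$

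**Lemma 2.** *Let $\varepsilon_i\to0$, let $\theta_i$ be measurable, $Y_i$ Lipschitz, and each $\Omega_i$ bounded. Suppose that $(Y_i,\Omega_i)$ is bounded in $L^2$, that $Y_i(0)$ and $Y_i(1)$ are bounded, and that $\varepsilon_i\dot Y_i-v(t,\theta_i)\to0$ uniformly.*

*Let $\Phi(t,\theta,\eta,\omega)$ be a polynomial of degree at most two in $(\eta,\omega)$ with continuous coefficients. Let $\beta$ be continuous, with $\langle\Phi(t,\cdot)\rangle\le\beta(t)$ for all loops at $t$. Then*

$$\limsup\int_0^1\Phi(t,\theta_i,Y_i,\Omega_i)\,dt\le\int_0^1\beta\,dt .$$

*Proof.* Omit the index and put $N=\lfloor\varepsilon^{-1/4}\rfloor$, $t_0=0$, $t_N=1$. For $0<j<N$ choose $t_j\in[j/N,(j+\frac12)/N]$ with $|Y(t_j)|^2\le CN$.

In the time $\tau=t/\varepsilon$, close the arc $Y|_{[t_j,t_{j+1}]}$ by a segment traversed at speed $r$ with $\omega=0$. In the original time this takes at most $C\varepsilon\sqrt N$. All segments together contribute $O(\varepsilon N^{5/2})=o(1)$ to the integrals.

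Each closed arc satisfies the loop equation at $t_j$ with error $o(1)$, uniformly in $j$. Apply (10) and the hypothesis on $\beta$, multiply by the duration of the arc, and sum. The errors from (10) and from freezing $t$ in $\Phi$ are $o(1)$ by the $L^2$ bound. ∎

### Restoring the endpoint constraint

**Lemma 3.** *Let $\varepsilon_i\to0$, and let $(x_i,\nu_i)$ be relaxed processes with $x_i(0)=0$ and controls carried by $\Theta\times B$. Suppose that $x_i$ and the values of $w$ tend to zero uniformly, and that*

$$\|x_i\|^2+\iint|w|^2d\nu_i\,dt=O(\varepsilon_i^2),\qquad\psi(x_i(1))=o(\varepsilon_i).$$

*Then along a subsequence there are admissible ordinary processes whose trajectories differ from $x_i$ by $o(\varepsilon_i)$ uniformly, and whose values of $\mathcal J$ differ by $o(\varepsilon_i^2)$. If $\iint|f|d\nu_i\,dt\to0$, they tend to zero in $W^{1,1}$.*

*Proof.* We may assume that $\nu_i$ converges weakly to a relaxed control $\nu$ on $\Theta$. Since $y_i\to0$, we have $\int v\,d\nu_t=0$.

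In the linearization along $\nu$, the derivative of $y$ is a free control. By $(\mathbf A_6)$ and density, there are relaxed controls $\nu^j$ on $\Theta$ and bounded functions $w^j$, $j=1,\dots,2d$, with the following property. The forcing terms

$$\Big(\int v\,d\nu^j_t,\,0\Big)+\Big(\int f_w\,d\nu_t\Big)w^j$$

produce as values of $\psi'(0)x(1)$ the positive and negative coordinate vectors, multiplied by a common $c>0$.

For small $z\in\mathbb R^d$ let $s=(z^+,z^-)$. Use the control $(1-\sum s_j)\nu_i+\sum s_j\nu^j$, with $w$ shifted by $\sum s_jw^j(t)$. The first and second derivatives of the trajectory in $s$ are bounded uniformly in $i$. At $s=0$ the first derivatives solve linear equations whose coefficients converge weakly to those just described; the extra forcing term $-\dot x_i$ tends weakly to zero. Hence

$$\psi(x_i^z(1))=\psi(x_i(1))+cz+o(|z|)\qquad(i\to\infty,\ z\to0).$$

Choose $\rho_i=o(\varepsilon_i)$ with $|\psi(x_i(1))|=o(\rho_i)$. For $|z|\le\rho_i$ the trajectory changes by $O(\rho_i)$. On $\Theta\times B$ we have $|L|\le C(|x|^2+|w|^2)$ and $|L_x|+|L_w|\le C(|x|+|w|)$. So $\mathcal J$ changes by $O(\rho_i\varepsilon_i)$.

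Replace this family by a chattering family, continuous in $z$, with errors $o(\min(\rho_i,\varepsilon_i^2))$. Brouwer's theorem gives a $z$ in the ball $\rho_iB$ with $\psi=0$. For the last assertion, include $\int|f|dt$ among the functionals being approximated. ∎

**Growth implies (L).** Take a loop at $t_0$ with $\langle|\eta|^2\rangle>0$. Run it on an interval of length $s$ and keep $y=0$ elsewhere, apart from transitions. Let $s\to0$ and $\kappa\to0$, with $\varepsilon$ tending to zero sufficiently fast. Then $\xi=O(s\varepsilon)$, and

$$\mathcal J=s\varepsilon^2\big(\langle q(t_0,\theta;\eta,0,\omega)\rangle+o(1)\big),\qquad\|x\|^2=s\varepsilon^2\big(\langle|\eta|^2\rangle+o(1)\big).$$

Lemma 3, with $\varepsilon\sqrt s$ in place of $\varepsilon_i$, gives admissible processes tending to zero in $W^{1,1}$ with the same asymptotics. By (9), growth of either type implies (L). We assume (L) from now on.

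### The accessory control system

Since $q(t,\theta;0,0,\omega)\ge c|\omega|^2$, condition (L) improves to

$$\langle q(t,\theta;\eta,0,\omega)\rangle\ge c\langle|\eta|^2+|\omega|^2\rangle .\tag{11}$$

In the strong case we allow all loops. In the Pontryagin case we allow only constant loops with $\nu=\delta_{(\theta_*(t),\omega)}$. An allowed loop defines an affine map and a quadratic polynomial,

$$A\xi+b=\langle a\rangle,\qquad\bar q(\xi)=\bar q_2(\xi)+(\bar q_1|\xi)+\bar q_0=\langle q\rangle .$$

Let $\mathcal K(t)$ be the closure of the set of triples $(A,b,\bar q+s)$, $s\ge0$, so obtained.

This set is convex. In the strong case, traverse two loops many times each and join them by segments. In the Pontryagin case, use the convexity of $q(t,\theta_*;\cdot,0,\cdot)$.

On $\mathcal K(t)$ the coefficients $A$ and $\bar q_2$ are uniformly bounded, and (11) gives $|b|^2+|\bar q_1|^2\le C\bar q_0$. Therefore

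$$\mathcal H(t,\xi,\mu)=\max_{\mathcal K(t)}\big[(\mu|A\xi+b)-\bar q(\xi)\big],\qquad\Lambda(t,\xi,\xi')=\min\{\bar q(\xi):\ A\xi+b=\xi'\}.\tag{12}$$

The second formula holds because its right side is closed and convex in $\xi'$ and has conjugate $\mathcal H$. We record four consequences.

- Only elements with $\bar q_0\le C(|\xi|^2+|\mu|^2)$ matter in the maximum. Hence $\mathcal H+C(|\xi|^2+|\mu|^2)$ is convex, and the subgradients of $\mathcal H$ have norm at most $C(|\xi|+|\mu|)$.
- The scaling $(\eta(\tau),\omega)\mapsto(s\eta(\tau/s),s\omega)$ shows that $\mathcal H$ is positively homogeneous of degree two.
- By (10), or directly in the Pontryagin case, $\mathcal K(\cdot)$ is lower semicontinuous and $\mathcal H$ is continuous.
- We have $\Lambda\ge c|\xi'|^2-C|\xi|^2$ and $\Lambda(t,0,0)=0$.

By measurable selection and density in $L^2$,

$$\int_0^1\Lambda(t,\xi,\dot\xi)dt=\sup_{\mu\text{ continuous}}\int_0^1\big[(\mu|\dot\xi)-\mathcal H(t,\xi,\mu)\big]dt .\tag{13}$$

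In particular, $I$ is weakly lower semicontinuous.

Finally, every $A$ occurring in $\mathcal K(t)$ equals $\int a_\xi\,d\nu$ for some probability measure $\nu$ on $\Theta$ with $\int v\,d\nu=0$. In the Pontryagin case $\nu=\delta_{\theta_*(t)}$. The constant loops $(\eta,\nu\times\delta_\omega)$ are allowed and have the same $A$. We call them the *companions* of $A$.

### Reduction to the accessory functional

**Lemma 4.** *If $I>0$ on $\mathcal P_0\setminus\{0\}$, then growth holds.*

*Proof.* Otherwise there are processes converging to zero in the relevant sense with $\sigma=o(\varepsilon_i^2)$, where $\varepsilon_i=\|x_i\|>0$. By (9), $\mathcal J\le o(\varepsilon_i^2)$. The trajectories are uniformly Lipschitz, so $\max|x_i|\le C\varepsilon_i^{2/3}$. From $L\ge c\varpi^2-C|x|^2$ we get $\int\varpi(u_i)^2dt=O(\varepsilon_i^2)$.

Since $|\dot\xi_i|\le C(|x_i|+\varpi)$, we may assume that $\xi_i/\varepsilon_i\to\xi$ weakly in $W^{1,2}$ and $y_i(1)/\varepsilon_i\to h$. Then $(h,\xi)\in\mathcal P_0$.

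Let $E_i=\{t:\varpi(u_i(t))>\varepsilon_i^{1/4}\}$. Its measure is $O(\varepsilon_i^{3/2})$. On $E_i$ we have $L\ge0$, and

$$\int_{E_i}|x_i|^2dt=o(\varepsilon_i^2),\qquad\int_{E_i}(|\dot x_i|+\varpi)dt=o(\varepsilon_i).$$

Outside $E_i$ write $u_i=(\theta_i,\varepsilon_i\Omega_i)$ and put $\varepsilon_i\dot Y_i=\dot y_i$. On $E_i$ put $\theta_i=\theta_*$, $\Omega_i=0$ and $\dot Y_i=0$. Let $Y_i(0)=0$. Then $Y_i-y_i/\varepsilon_i\to0$ uniformly, and the hypotheses of Lemma 2 hold.

For every continuous $\mu$, Taylor expansion outside $E_i$ yields

$$\varepsilon_i^{-2}\mathcal J\ge l_2(h,\xi(1))+\int_0^1\big[(\mu|\dot\xi)-G(t,\theta_i;Y_i,\xi,\Omega_i,\mu)\big]dt-o(1).\tag{14}$$

We claim that $\limsup\int G\,dt\le\int\mathcal H(t,\xi,\mu)dt$. In the strong case this is Lemma 2.

In the Pontryagin case $\theta_i\to\theta_*$ in measure. Let $(\eta_0,\omega_0)$ be a $C^1$ function within $\delta$ of the continuous maximizer in the definition of $\mathcal H^p(t,\xi(t),\mu(t))$. Expand $G$ about it.

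- The integral of the constant term has upper limit at most $\int\mathcal H^pdt$.
- The coefficient of the linear term converges in $L^2$ to a function of size $O(\delta)$.
- The quadratic term is $-q(t,\theta_i;Y_i-\eta_0,0,\Omega_i-\omega_0)$. Its integral has nonpositive upper limit by (L) and Lemma 2.

Letting $\delta\to0$ proves the claim.

Now (13) and (14) give $I(h,\xi)\le0$, so $(h,\xi)=0$. Then $\int|Y_i|^2dt\to1$. Take $\mu=0$ in (14) and apply Lemma 2 to $\Phi=c|\eta|^2-q(t,\theta;\eta,0,\omega)$. We obtain $\liminf\varepsilon_i^{-2}\mathcal J\ge c$, a contradiction. ∎

**Lemma 5.** *Let $(h,\xi)\in\mathcal P_0$ and $I(h,\xi)<\infty$. There are $\varepsilon_i\to0$ and admissible processes, converging to zero in the relevant sense, such that $\xi_i/\varepsilon_i\to\xi$ uniformly, $y_i(1)/\varepsilon_i\to h$, and*

$$\limsup\varepsilon_i^{-2}\big(J-J(x_*,u_*)\big)\le I(h,\xi).$$

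*Proof.* Write $\Lambda(t)=\Lambda(t,\xi(t),\dot\xi(t))$ and fix $\delta>0$. At each common Lebesgue point $t_0$ of $\dot\xi$ and $\Lambda$, formula (12) gives an allowed loop such that, at $\xi(t_0)$,

$$|\langle a\rangle-\dot\xi(t_0)|\le\delta,\qquad\langle q\rangle\le\Lambda(t_0)+\delta .$$

Choose $\kappa$ with $\kappa(1+\max|\eta|+\max|\omega|)^2\le\delta$. All sufficiently short intervals containing $t_0$ have three properties. The loop can be run on them with this $\kappa$. Its means at $(t,\xi(t))$ vary by at most $\delta$. The averages of $|\dot\xi-\dot\xi(t_0)|$ and $|\Lambda-\Lambda(t_0)|$ are at most $\delta$.

By Vitali's theorem, finitely many disjoint intervals of this kind cover $[0,1]$ up to a set on which $\int(1+|\dot\xi|+|\Lambda|)dt\le\delta$. Start from $x(0)=0$ and run the loops on these intervals. Keep $y=0$ on the remainder, with $\kappa=\delta$. Make the transitions, and the final move to $y(1)=\varepsilon h$, in total time $O(\varepsilon)$.

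The coefficient of $\xi$ in $a$ is bounded independently of the loops. By (11), the time integral of $\langle|\eta|^2+|\omega|^2\rangle$ is bounded independently of $\delta$. Periodic averaging and Gronwall's inequality thus give, for small $\varepsilon$,

$$\max|\xi_\varepsilon/\varepsilon-\xi|\le C\delta,\qquad\varepsilon^{-2}\mathcal J\le I(h,\xi)+C\delta,\qquad\|x_\varepsilon\|^2+\iint|w|^2d\nu\,dt\le C\varepsilon^2,$$

with $C$ independent of $\delta$. In the Pontryagin case we also have $\iint|f|d\nu\,dt\le C\delta$. Let $\delta\to0$, with $\varepsilon$ decreasing sufficiently fast, and apply Lemma 3 and (9). ∎

### Conjugate points

**Lemma 6.** (i) *A solution of (7), (8), with $\xi$ extended by zero, satisfies $I(h,\xi)=0$.*

(ii) *Suppose that $I\ge0$ on $\mathcal P_T$ and $I(h,\xi)=0$ for some $(h,\xi)\in\mathcal P_T$. Let $(A,b,\bar q)(t)$ be any measurable minimizer in (12) along $\xi$. Then there is a $\mu$ satisfying (7), (8) for which this control attains the maximum in (12) and $\dot\mu=-A^*\mu+\nabla\bar q(\xi)$.*

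(iii) *Assume* (E)*, and suppose that $I$ is not positive on $\mathcal P_0\setminus\{0\}$. Then there is a largest conjugate point $T_1$, and $I\ge0$ on $\mathcal P_{T_1}$.*

*Proof.* (i) Euler's identity gives $(\mu|\dot\xi)-(\dot\mu|\xi)=2\mathcal H$. Convexity in $\mu$ gives $\Lambda=(\mu|\dot\xi)-\mathcal H$. Hence $\frac d{dt}(\mu|\xi)=2\Lambda$. By (8), $(\mu(1)|\xi(1))=-2l_2(h,\xi(1))$, and the assertion follows.

(ii) The given control is optimal for the system $\dot\xi=A\xi+b$ on $[T,1]$, with control set $\mathcal K(t)$, running cost $\bar q(\xi)$ and free parameter $h$. The data are smooth in the state, and their local Lipschitz constant $C(1+|\bar q_1|)$ is integrable along this control. The maximum principle [16, Theorem 6.2.1] holds under these conditions.

Suppose that the cost multiplier is zero. Then $\dot\mu=-A^*\mu$ and $(0,-\mu(1))=\psi'(0)^*\lambda'$. Moreover, $(\mu(t)|b)$ is bounded above on $\mathcal K(t)$. Testing with the companions of $A(t)$, chosen measurably, gives

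$$\Big(\mu(t)\,\Big|\int a(t,\theta;\eta,0,\omega)d\nu_t\Big)=0\quad\text{for all }\eta,\omega .$$

Thus $\lambda'$ annihilates all the values in $(\mathbf A_6)$. So $\lambda'=0$ and $\mu=0$, contrary to nontriviality.

The cost multiplier can therefore be taken equal to one. The polynomial $(\mu|A\xi+b)-\bar q(\xi)$ then touches $\mathcal H$ from below at $(\xi(t),\mu(t))$, and its gradient there is $(-\dot\mu,\dot\xi)$. This gives (7). The transversality conditions are (8).

(iii) By (E) and the lower bound for $\Lambda$, on $\mathcal P_0$ we have

$$I\ge c\Big(|h|^2+\int|\dot\xi|^2dt\Big)-C\max|\xi|^2 .$$

Let $T_1$ be the supremum of those $T$ for which $\mathcal P_T$ contains a nonzero pair with $I\le0$. Normalize such pairs by $\max|\xi|=1$ and pass to a weak limit. We obtain a pair in $\mathcal P_{T_1}$ with $\max|\xi|=1$ and $I\le0$. In particular $T_1<1$.

Suppose that some pair in $\mathcal P_{T_1}$ has $I<0$, and let $(A,b,\bar q)$ be its control. For $T\downarrow T_1$ put $s=|\xi(T)|+T-T_1$. Start from zero at time $T$ and replace $b$ by $(1-s)b$. This changes $\xi$ by $O(s)$.

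By $(\mathbf A_6)$ on a fixed final interval, the terminal constraint can be restored by changing $h$ by $O(s)$ and adding controls $\eta,\omega$ in (5) of uniform size $O(s)$. These changes are realized within $\mathcal K(t)$: mix the given control, with weight $1-s$, and its companion $(\eta/s,\nu_t\times\delta_{\omega/s})$, with weight $s$. The cost changes by $o(1)$. Hence $I$ takes a negative value on $\mathcal P_T$ for some $T>T_1$, a contradiction.

So $I\ge0$ on $\mathcal P_{T_1}$, and $T_1$ is conjugate by (ii). By (i), no larger point is conjugate. ∎

### Conclusion of the proof

(a) Growth implies (L). By Lemma 5 it also implies $I\ge c(|h|^2+\int|\xi|^2dt)$ on $\mathcal P_0$. Taking $\xi=0$ gives (E), and Lemma 6(i) excludes conjugate points. The converse follows from Lemmas 6(iii) and 4.

(b) The first assertion follows from Lemma 5. Suppose that $x_*$ is a minimum and $T>0$ is conjugate. The corresponding $\xi$, extended by zero, minimizes $I$ on $\mathcal P_0$. Apply Lemma 6(ii), using on $[0,T]$ the loop $\eta=0$, $\nu=\delta_{(\theta_*(t),0)}$. On this interval $\dot\mu=-a_\xi(t,\theta_*)^*\mu$, and the maximum condition gives $(\mu|a(t,\theta_*;\eta,0,\omega))=0$ for all $\eta,\omega$.

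Controllability forces $\mu(T)=0$. Solutions of (7) satisfy $|\dot\xi|+|\dot\mu|\le C(|\xi|+|\mu|)$, so $\xi\equiv0$. This is a contradiction.

(c) We have $\mathcal K^p(t)\subset\mathcal K^s(t)$, and hence $I^s\le I^p$. By Lemma 6, both largest conjugate points exist and $T^s\ge T^p$.

Suppose that they are equal, and take a solution of the linear problem at this point with $\xi\not\equiv0$. Then $0\le I^s\le I^p=0$. So its control, which lies in $\mathcal K^p(t)$, is also a minimizer in (12) for the strong problem. Lemma 6(ii) gives a $\mu$ for which this control is maximal in $\mathcal K^s(t)$, and hence in $\mathcal K^p(t)$. The pair $(\xi,\mu)$ solves the linear problem, and $\mathcal H^s=\mathcal H^p$ along it. ∎

## 7 Discussion and open problems

Formula (6) displays two ways in which a strong variation can improve on a Pontryagin one. Constant loops mix controls whose velocities cancel, and this changes the linearized dynamics and cost, as in Example 1. Nonconstant loops enclose area, as in Example 2. These are also the two cases in Step 2 of the proof of Theorem 1.

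Only the second mechanism survives if $k=0$ and $G$ is affine in $v$, say $G=G_*+\sum v_iG_i$. Expanding about the maximizer $\eta_0$ of $G_*$ gives

$$\mathcal H^s=\mathcal H^p+\alpha_t(\Gamma),\qquad\Gamma_{ij}=(\partial_{\eta_j}G_i-\partial_{\eta_i}G_j)(\eta_0,\xi,\mu),$$

where

$$\alpha_t(\Gamma)=\sup_{\text{loops}}\Big\langle\tfrac12\sum\Gamma_{ij}\eta_j\eta_i'-q(t,\theta;\eta,0)\Big\rangle .$$

Small circles show that $\alpha_t(\Gamma)>0$ for $\Gamma\neq0$. By Theorem 2(c), the two conjugate points are then distinct unless $\Gamma$ vanishes identically along a classical Jacobi field.

Growth cannot be replaced by mere minimality in Theorem 1(a). Consider the flat system

$$\dot y=u,\quad|u_1|\le1,\quad|u_2|\le\tfrac12,\qquad\dot\xi_1=y_1^4(1-u_2),\quad\dot\xi_2=y_1^2,\qquad x(0)=0,$$

with cost $\xi_1(1)-\gamma\xi_2(1)^2$, where $3/4<\gamma<1$. Since $\xi_2(1)^2\le\xi_1(1)\int(1-u_2)^{-1}dt$, zero is a Pontryagin minimum. Now alternate $u_2=\pm1/2$ on intervals of length $\sqrt\varepsilon$, and keep $y_1^2=\varepsilon^2/(1-u_2)$ apart from transitions of duration $O(\varepsilon)$. The cost is $\frac43(1-\frac43\gamma+o(1))\varepsilon^4<0$, so zero is not a strong minimum.

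Thus the results answer the question of [11] at the quadratic level and under the stated regularity. They do not cover nonsmooth data, discontinuous reference controls, or changes in the dimension $m$.

**Problem 1.** *What replaces flatness in Theorem 1 when $\dot x_*(t)$ lies in the relative interior of a proper face of the convexified velocity set?*

**Problem 2.** *Is there a counterpart of Theorem 2 when some relaxed controls generating $x_*$ are abnormal, so that the multipliers may depend on the relaxed control?*
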